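# Sharp Rates for the Infinite-Width Limit of Tensor Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a tensor program with Gaussian weights to its infinite-width limit. If $n$ is the smallest hidden width, the joint law of $k$ coordinates of all its variables is within $Ck/n$ of the limit in total variation. The nonlinearities need only be measurable and polynomially bounded, matrices may be reused and transposed, and no non-degeneracy is assumed. For Lipschitz nonlinearities the same bound holds in every Wasserstein distance. The order $k/n$ is optimal for all $1\le k\le n$. In particular, the rate $n^{-1/2}$ of Agazzi, Mosig García and Trevisan improves to $n^{-1}$ for network outputs.

## 1. Introduction

A fully connected network computes $h^{(\ell+1)}=\phi(W^{(\ell)}h^{(\ell)})$ from an input $h^{(0)}$. Suppose that $W^{(\ell)}\in\mathbb R^{n_{\ell+1}\times n_\ell}$ has independent $\mathcal N(0,1/n_\ell)$ entries and that the hidden widths are of order $n$. The pre-activations then approach a Gaussian process as $n\to\infty$ [Nea96]. The error is $O(n^{-1/2})$ [BT24], and for finitely many outputs with non-degenerate covariances it is $O(n^{-1})$ [FHMNP25, Tre23, CP25].

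Agazzi, Mosig García and Trevisan [AMT26] extended the first bound to Yang's Netsor programs [Yan19], in which a matrix may be used repeatedly. Their experiments on recurrent and residual networks show faster convergence than their theorem gives. We determine the sharp rate, for a larger class of programs and for any number of observed coordinates.

### 1.1. Tensor programs

**Inputs.** Every vector has a *label* $a$, which fixes its dimension $n_a$. *Input labels* have fixed dimension and carry the deterministic input vectors. A weight matrix $W\in\mathbb R^{n_a\times n_b}$ maps a label $b$ to a non-input label $a$.

**Operations.** A program is a finite list of lines of two kinds.

- **MatMul:** $g=Mh$, where $M=W$ or $M=W^\top$. We call $g$ a *G-var* and $h$ its *parent*.
- **NonLin:** $h=\phi(h^1,\dots,h^r)$, applied coordinatewise to vectors with a common label.

This is the language Netsor$^\top$ of [Yan20]. Without transposes it is the language of [AMT26].

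**Hidden widths and structural constants.** Some non-input labels are declared *hidden*. These must include every non-input label of a parent. We assume there is at least one, and put
$$n=\min\{n_a: a\text{ hidden}\}.$$
If $W^\top$ occurs, we require both labels of $W$ to be hidden, with dimensions that are fixed multiples of $n$. (The limit depends on the aspect ratio of $W$.) All other non-input dimensions are arbitrary.

Constants $C,c$ may depend on the lines of the program, its inputs, these fixed multiples, and exponents such as $p$. They never depend on the widths or on $k$.

**Program execution.** In the *finite-width execution*, the matrices are independent and $W\in\mathbb R^{n_a\times n_b}$ has i.i.d. $\mathcal N(0,1/n_b)$ entries.

For vectors or matrices $X,Y$ with $n_a$ rows, write $\langle X,Y\rangle=X^\top Y/n_a$. Consider a line $g=Mh$, where $M$ maps $b$ to $a$ and has entries of variance $v/n_b$. Thus $v=1$ for $M=W$, and $v=n_b/n_a$ for $M=W^\top$. Let the columns of $H$ be the earlier parents of $M$, and the columns of $U$ the earlier parents of $M^\top$. Let $G=MH$ and $V=M^\top U$ collect the corresponding G-vars. Define
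$$
\begin{gathered}
\alpha=\langle H,H\rangle^+\langle H,h\rangle,\qquad
\sigma^2=v\big(\langle h,h\rangle-\langle h,H\rangle\alpha\big),\\
\beta=\frac{n_b}{n_a}\langle U,U\rangle^+\big(\langle V,h\rangle-\langle V,H\rangle\alpha\big),
\end{gathered}\tag{1}
$$
where $+$ is the pseudoinverse and empty terms are omitted.

The *infinite-width execution*, marked by bars, keeps the NonLin lines and replaces this MatMul line by
$$\bar g=\bar G\bar\alpha+\bar U\bar\beta+\bar\sigma z.\tag{2}$$
Here $z$ is a fresh standard Gaussian vector. The deterministic coefficients $\bar\alpha,\bar\beta,\bar\sigma$ are given by (1), with each $\langle X,Y\rangle$ replaced by $\mathbb E\langle\bar X,\bar Y\rangle$. In this execution the coordinates within each label are i.i.d.

Without transposes, (2) says that G-vars of different matrices are independent, and that those of one matrix are jointly Gaussian with covariances $\mathbb E\langle\bar h,\bar h'\rangle\,\mathrm{Id}$. This is the Gaussian-process execution of [AMT26]. In general, (2) is the regression form of the limit in [Yan20].

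### 1.2. Main result

For a vector $h$ of label $a$, let $h_{[k]}$ denote its first $\min(k,n_a)$ coordinates. A variable is *Lipschitz* if it is a G-var, or is obtained from G-vars by NonLin lines with Lipschitz functions. We use the following condition, which is void without transposes.

**(Lip)** Whenever both $W$ and $W^\top$ occur, all their parents are Lipschitz variables.

The Wasserstein distance $\mathcal W_p$ is taken with respect to the Euclidean norm, without normalization.

**Theorem 1.1 (Sharp quantitative limit).** *Suppose that all nonlinearities of the program are Borel and polynomially bounded. Let $k\ge1$ and $1\le p<\infty$.*

*(i) With $h$ ranging over all variables,*
$$d_{\rm TV}\big((h_{[k]})_h,(\bar h_{[k]})_h\big)\le C\,\frac kn.$$

*(ii) Under (Lip), with $h$ ranging over all Lipschitz variables,*
$$\mathcal W_p\big((h_{[k]})_h,(\bar h_{[k]})_h\big)\le C\,\frac kn.$$

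*(iii) Under (Lip), the executions can be coupled so that $\|h_i-\bar h_i\|_{L^p}\le Cn^{-1/2}$ for every Lipschitz variable $h$ and every coordinate $i$.*

Section 5 shows that (i) and (ii) are optimal for all $1\le k\le n$. The proof also gives the following estimate for empirical kernels.

**Corollary 1.2 (Kernel LLN and bias).** *For Borel, polynomially bounded nonlinearities, and variables $h,h'$ with a common hidden label,*
$$\big\|\langle h,h'\rangle-\mathbb E\bar h_1\bar h_1'\big\|_{L^p}\le\frac C{\sqrt n},\qquad
\big|\mathbb E\langle h,h'\rangle-\mathbb E\bar h_1\bar h_1'\big|\le\frac Cn.$$

**Scope and comparison with existing limits.** The main theorem of [AMT26] assumes Lipschitz nonlinearities and no transposes. It bounds the $\mathcal W_p$ distance between the normalized vectors $h/\sqrt{n_a}$ and their limits by $C\sum_{a\text{ hidden}}n_a^{-1/2}$. That statement follows from (iii) by Minkowski's inequality. Theorem 1.1 goes further in three ways.

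1. Outputs of fixed dimension converge at rate $1/n$, jointly with any fixed number of hidden neurons.
2. The convergence holds in total variation, for up to $o(n)$ neurons per layer.
3. Discontinuous nonlinearities and transposes are allowed.

To our knowledge, the previous distributional bounds of order $1/n$ concern networks with independent layers and a fixed number of neurons. We keep the weights Gaussian, and do not track how $C$ grows with the length of the program.

**Structure of the proof.** Gaussian conditioning turns a program into a system of particles, one per coordinate, which interact through finitely many averages $\theta$. These averages fluctuate at scale $n^{-1/2}$, which limits the accuracy of a coupling by common noise.

We use a change of measure instead. We tag $k$ particles and let them follow the limiting dynamics, while the others still react to them. Up to an error $k/n$, the log-likelihood ratio is a sum of terms $(\theta-\bar\theta)\cdot S$, where $S$ has size $\sqrt k$ and depends only on the tagged particles. The key estimate is that the *conditional mean* of $\theta-\bar\theta$, given the whole tagged trajectories, has size $\sqrt k/n$. Multiplying gives $k/n$. We differentiate only Gaussian averages of the nonlinearities, so these need no regularity.

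**Related works.** For fully connected networks, the rate $1/n$ was proved in one-dimensional total variation, with lower bounds, in [FHMNP25]. It was proved in Wasserstein distance in [Tre23], and in multivariate total variation in [CP25]. Higher-order expansions for that architecture appear in [Han24, Cel26, NO26].

For iterations with a symmetric Gaussian matrix, Reeves [Ree25] constructs a coupling with Euclidean error $O(1)$, which corresponds to $k=n$ in (ii). He assumes Lipschitz maps and a positive definite limiting covariance. He also allows non-separable maps and tracks the number of steps. Wen et al. [WBGMW26] prove a central limit theorem for the averages of Netsor$^\top$ programs with smooth nonlinearities, and discuss their bias of order $1/n$. For a related continuous-time model, Arnese and Hu [AH26] obtain the rate $\sqrt{k/n}$.

The rate $k/n$ is known for Feynman–Kac particle systems [DDP07] and mean-field diffusions [Lac23]. Our induction over test functions follows the pattern of bias estimates for the former, and tagging particles is a form of the cavity method. Gaussian conditioning comes from [Bol14, BM11]. Gaussian smoothing of rough activations is used in [Yan19, Han24].

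**Structure of this work.** Section 2 gives examples and an extension to scalar variables. Section 3 collects the technical lemmas, Section 4 proves the upper bounds, and Section 5 proves the lower bound.

## 2. Examples and Extensions

### 2.1. Examples

**Recurrent and residual networks.** Consider $h^t=\phi(Wh^{t-1}+W'x^t)$ or $h^t=h^{t-1}+\phi(W^{(t)}h^{t-1})$. Run the recursion for a fixed number of steps on finitely many inputs, and apply a Gaussian readout of fixed dimension. The outputs are G-vars. They therefore converge at rate $1/n$ in $d_{\rm TV}$ and in every $\mathcal W_p$, even for $\phi=\operatorname{sign}$. This covers all four architectures simulated in [AMT26].

**Backpropagation.** The backward pass $d^{(\ell)}=\phi'(g^{(\ell)})\odot W^{(\ell)\top}d^{(\ell+1)}$ of a ReLU network involves both transposes and a discontinuous function. For proportional widths, Theorem 1.1(i) applies to the forward and backward passes jointly. Entries of the neural tangent kernel are sums of products of two kernels. By Corollary 1.2, they have $L^p$ error $O(n^{-1/2})$ and bias $O(n^{-1})$.

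### 2.2. Extensions

To express attention and normalization, [AMT26] adds three operations:

- kernel variables $s=\langle h,h'\rangle$, whose label is declared hidden unless it is an input label;
- scalar maps $s=\psi(s_1,\dots,s_r)$;
- nonlinearities $\phi(\,\cdot\,;s)$ with scalar parameters.

At infinite width, a kernel variable is the constant $\mathbb E\langle\bar h,\bar h'\rangle$. We continue to allow transposes.

Call a Borel function $\psi(x,\theta)$ *admissible* if it is $C^2$ in $\theta$, and if $\psi$, $\partial_\theta\psi$ and $\partial^2_\theta\psi$ are polynomially bounded in $(x,\theta)$.

**Theorem 2.1.** *Consider a program with scalar variables.*

*(a) Suppose that:*

- *the vectors with input labels are deterministic;*
- *for every other vector $h$, substituting the nonlinearities and scalar maps expresses $h_i$ as an admissible function of $x$, the $i$-th coordinates of the G-vars, and $\theta$, the kernel variables;*
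- *$\bar\sigma>0$ at every MatMul line with a hidden parent.*

*Then Corollary 1.2 holds, and Theorem 1.1(i) holds for the G-vars. Parts (ii) and (iii) also hold for the G-vars if (Lip) is satisfied when the scalars are fixed at their limits.*

*(b) Suppose instead that the scalar maps are Lipschitz and that all nonlinearities satisfy*
$$|\phi(x;s)-\phi(y;s')|\le C(1+|s|+|s'|)|x-y|+C(1+|x|+|y|)|s-s'|.\tag{3}$$
*Then there is a coupling under which $|h-\bar h|/\sqrt{n_a}$ and $|s-\bar s|$ have $L^p$ norm at most $Cn^{-1/2}$, for every vector $h$ of any label $a$ and every scalar $s$.*

Part (b) is the extension theorem of [AMT26] with its non-degeneracy hypothesis removed. The regularity required in (a) permits softmax, regularized layer normalization, and ReLU applied to G-vars.

Non-degeneracy cannot be removed from (a). Take independent standard Gaussian vectors $g,g'\in\mathbb R^n$, and put $s=\langle g,g'\rangle$ and $y=W(sg)$. Then $\bar y=0$. On the other hand, $y_1$ has the law of $n^{-3/2}|g|^2ZZ'$, with $Z,Z'$ standard normals independent of each other and of $g$. Hence $\mathcal W_1(y_1,\bar y_1)=2/(\pi\sqrt n)$.

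## 3. Technical lemmas

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\gamma$ for the standard Gaussian measure in any dimension. From now on, for a random quantity $Y$,
$$Y=O(r)\quad\text{means}\quad \|Y\|_{L^p}\le C_p\,r\ \text{ for every }p<\infty,$$
uniformly in the widths, in $k$, and in any coordinate index. Such bounds multiply, by Hölder's inequality, and are preserved by conditional expectation.

For independent centered $Y_j$ and $p\ge2$, the Marcinkiewicz–Zygmund and Minkowski inequalities give
$$\Big\|\sum_jY_j\Big\|_{L^p}\le C_p\Big(\sum_j\|Y_j\|_{L^p}^2\Big)^{1/2}.\tag{4}$$

### 3.1. Gaussian estimates

The first lemma handles the dependent noise created by transposes.

**Lemma 3.1.** *Let $\Pi$ be an orthogonal projection of rank at most $r$ with all $\Pi_{jj}\le1/4$, and let $w\sim\mathcal N(0,\mathrm{Id}-\Pi)$. For $p\ge2$ and functions $F_j\in L^p(\gamma)$ on $\mathbb R$, put $Y=\sum_j(F_j(w_j)-\gamma(F_j))$. Then*
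$$\|Y\|_{L^p}\le C_{p,r}\Big(\sum_j\|F_j\|^2_{L^p(\gamma)}\Big)^{1/2},\qquad
|\mathbb EY|\le\sum_j\Pi_{jj}\|F_j\|_{L^2(\gamma)}.$$

*Proof.* Group the indices into consecutive blocks, closing a block as soon as the sum of its $\Pi_{jj}$ exceeds $1/4$. This produces at most $4r+1$ blocks $E$, each with $\operatorname{tr}\Pi_{EE}\le1/2$. The covariance of $w_E$ is at most $\mathrm{Id}$, and its determinant is at least $1-\operatorname{tr}\Pi_{EE}\ge1/2$. So $w_E$ has density at most $\sqrt2$ with respect to $\gamma$. Applying (4) under $\gamma$ on each block gives the first bound.

For $0\le u\le1/4$, the density $f$ of $\mathcal N(0,1-u)$ with respect to $\gamma$ satisfies $\|f-1\|^2_{L^2(\gamma)}=(1-u^2)^{-1/2}-1\le u^2$. The second bound follows by Cauchy–Schwarz. ∎

For a vector $\mu$ and a symmetric matrix $B$, put
$$\mathcal Q_{\mu,B}(\xi)=\mu\cdot\xi+\tfrac12(\xi^\top B\xi-\operatorname{tr}B).$$
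Diagonalizing $B$ and using (4) gives
$$\|\mathcal Q_{\mu,B}\|_{L^p(\gamma)}\le C_p(|\mu|+|B|).\tag{5}$$

**Lemma 3.2.** *Let $|\mu|+|B|\le\rho\le1/2$, and let $\Lambda$ be the log-density of $\mathcal N(\mu,\mathrm{Id}+B)$ with respect to $\gamma$. Then $\|\Lambda-\mathcal Q_{\mu,B}\|_{L^p(\gamma)}\le C_p\rho^2$. Under either Gaussian law, $\|\Lambda\|_{L^p}\le C_p\rho$. The constants do not depend on the dimension.*

*Proof.* Put $D=\mathrm{Id}-(\mathrm{Id}+B)^{-1}$, so that $|D|\le2\rho$ and $|D-B|\le2\rho^2$. Direct computation gives
$$\Lambda=\mathcal Q_{\mu-D\mu,\,D}+\tfrac12\big(\operatorname{tr}D-\log\det(\mathrm{Id}+B)-\mu^\top(\mathrm{Id}-D)\mu\big).$$
At the point $\xi=\mu+(\mathrm{Id}+B)^{1/2}\zeta$ we also have
$$\Lambda(\xi)=\mathcal Q_{(\mathrm{Id}+B)^{1/2}\mu,\,B}(\zeta)+\tfrac12\big(|\mu|^2+\operatorname{tr}B-\log\det(\mathrm{Id}+B)\big).$$
Expanding in the eigenvalues of $B$ shows that both constant terms have absolute value at most $C\rho^2$. Now apply (5). ∎

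The next bound is a Gaussian case of the comparison between Wasserstein and negative Sobolev norms, due to Peyre [Pey18] for $p=2$ and Ledoux [Led17] in general.

**Lemma 3.3.** *If $p\ge2$ and $f\in L^p(\gamma)$ is a probability density, then $\mathcal W_p(f\gamma,\gamma)\le\frac{\pi p}2\|f-1\|_{L^p(\gamma)}$.*

*Proof.* Let $\mathcal P_t$ be the Ornstein–Uhlenbeck semigroup and $u=f-1$. Mehler's formula and Cauchy–Schwarz give
$$|\nabla\mathcal P_tu|\le e^{-t}(1-e^{-2t})^{-1/2}(\mathcal P_tu^2)^{1/2}.$$
Hence $\Xi=\int_0^\infty\nabla\mathcal P_tu\,dt$ satisfies $\|\Xi\|_{L^p(\gamma)}\le\frac\pi2\|u\|_{L^p(\gamma)}$. Integration by parts gives $\int\nabla\varphi\cdot\Xi\,d\gamma=\int\varphi u\,d\gamma$ for test functions $\varphi$.

The measures $\gamma_s=(1-s+sf)\gamma$ therefore solve the continuity equation with velocity $v_s=\Xi/(1-s+sf)$. For such a curve, $\mathcal W_p(\gamma_0,\gamma_1)\le\int_0^1\|v_s\|_{L^p(\gamma_s)}ds$ [AGS08, Theorem 8.3.1]. Finally, $\|v_s\|_{L^p(\gamma_s)}\le(1-s)^{1/p-1}\|\Xi\|_{L^p(\gamma)}$, and the prefactor integrates to $p$. ∎

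### 3.2. Conditional laws

The following formula is standard [Bol14, BM11, Yan20].

**Lemma 3.4.** *At finite width, given all earlier variables, $g=Mh$ has the law of*
$$G\alpha+U\beta+\sigma(\mathrm{Id}-\Pi_U)z,$$
*where $\Pi_U$ projects onto the column span of $U$ and $z$ is standard Gaussian.*

*Proof.* Each MatMul line reveals a linear function of one matrix, with coefficients determined by the past. Other lines reveal nothing new. By induction, the matrices are conditionally independent given the past, and $M$ has its Gaussian law conditioned on the linear constraints $MH=G$ and $M^\top U=V$. In particular, $(\mathrm{Id}-\Pi_U)M(\mathrm{Id}-\Pi_H)$ has the same conditional law as if $M$ were a fresh copy.

With $h^\perp=h-H\alpha$, write
$$Mh=G\alpha+U(U^\top U)^+V^\top h^\perp+(\mathrm{Id}-\Pi_U)Mh^\perp.$$
The second term is $U\beta$. The third is conditionally centered Gaussian with covariance $\sigma^2(\mathrm{Id}-\Pi_U)$. ∎

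**Lemma 3.5.** *If $W^\top$ does not occur, then $|(Wh)_i|\le Z_i\langle h,h\rangle^{1/2}$ for every parent $h$ of $W$, with $Z_i=O(1)$. Moreover, under the hypotheses of Theorem 1.1 or Theorem 2.1(a), all finite-width entries and kernel variables are $O(n^K)$ for some constant $K$.*

*Proof.* Apply Gram–Schmidt to the successive parents of $W$. This gives vectors $e_l$, where we set $e_l=0$ if the $l$-th parent lies in the span of the earlier ones. By the conditioning above, each $z^l=\sqrt{n_b}\,We_l$ is conditionally standard Gaussian or zero. Cauchy–Schwarz gives the first claim, with $Z_i^2=\sum_l(z^l_i)^2$.

If $W^\top$ occurs, the dimensions of $W$ are of order $n$. For $M\in\{W,W^\top\}$ we then have $|(Mh)_i|\le|M_{i\cdot}|\,|h|=O(\sqrt n)\langle h,h\rangle^{1/2}$. The second claim follows by induction over the lines, using polynomial boundedness. ∎

### 3.3. Reduction to non-degeneracy and regularization

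From here to the end of Section 4.2 we work under the hypotheses of Theorem 1.1 or Theorem 2.1(a). We first make two simplifications, neither of which changes the law of the original variables in either execution.

First, we add rows to the matrices mapping into non-hidden labels, so that $n_a\ge n$ for every non-input label. Second, if $W$ acts on an input label $b$, we generate the columns of $\sqrt{n_b}\,W$ by *initial lines*. Each initial line produces a fresh standard Gaussian G-var. The products $Wx$ then become linear NonLin lines.

**Redundant lines.** Call a remaining MatMul line *redundant* if $\bar\sigma=0$. There are none in Theorem 2.1(a). For Theorem 1.1 we go through the lines in order, and replace each redundant one by the NonLin line $g=G'\bar\alpha'$. Primes indicate that only the columns from non-redundant lines are used. We call the result the *reduced program*.

This leaves the infinite-width execution unchanged. Indeed, suppose inductively that $(\bar H,\bar G)=(\bar H'T,\bar G'T)$ for a deterministic matrix $T$ of full row rank, and that $\Gamma=\mathbb E\langle\bar H',\bar H'\rangle$ is positive definite. Suppose the same for $(\bar U,\bar V)$. The identity $T(T^\top\Gamma T)^+T^\top=\Gamma^{-1}$ shows that the three terms in (2) are the same with and without primes. If $\bar\sigma=0$, then
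$$\bar h=\bar H'\bar\alpha'\quad\text{a.s.},\tag{6}$$
so $\bar\beta=0$ and $\bar g=\bar G'\bar\alpha'$. If $\bar\sigma>0$, appending $\bar h$ to $\bar H'$ keeps the Gram matrix positive definite. This completes the induction.

We now work with the reduced program and drop the primes. At every MatMul line, $\bar\sigma>0$ and the limits of $\langle H,H\rangle$ and $\langle U,U\rangle$ are positive definite.

**Rows and parameters.** A *step* is an initial line or a MatMul line. Consider a step creating $g$ with label $a$. The *row* $x_i$ lists the $i$-th coordinates of the earlier G-vars of label $a$. Let $\theta$ list the brackets in (1) and all earlier kernel variables, and let $\bar\theta$ be its deterministic infinite-width value. The $i$-th rows of $G$ and $U$ have the form $G(x_i)$ and $u_i=u(x_i,\theta)$, with $G$ linear and $u$ admissible.

The coefficients $\alpha,\beta,\sigma$ are smooth functions of $\theta$ near $\bar\theta$. Using a cutoff, replace them by smooth functions on the whole space that agree with them near $\bar\theta$, are constant outside a compact set, and satisfy $\sigma\ge\bar\sigma/2$. Then
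$$m(x,\theta)=G(x)\cdot\alpha(\theta)+u(x,\theta)\cdot\beta(\theta)$$
is admissible, and (2) reads $\bar g_i=m(\bar x_i,\bar\theta)+\bar\sigma z_i$. For an initial line, take $m=0$, $\sigma=1$ and $U$ empty.

Call the step *good* if
$$|\theta-\bar\theta|\le\delta\qquad\text{and}\qquad\max_i|u_i|^2\le\delta n_a.$$
Choose $c>0$ and $0<\delta\le c/8$ so that, at a good step, the cutoff has no effect and $U^\top U\ge cn_a\mathrm{Id}$. Put $\Pi=\Pi_U$ at a good step, and $\Pi=0$ otherwise. In both cases,
$$\Pi_{ii}\le\min\{1/8,\ |u_i|^2/(cn_a)\}.\tag{7}$$
The *regularized execution*, whose law we denote by $\mathbf P$, is defined by
$$g_i=m(x_i,\theta)+\sigma(\theta)y_i,\qquad y=(\mathrm{Id}-\Pi)z.\tag{8}$$

**Lemma 3.6.** *The finite-width execution of the original program and the regularized execution can be coupled so that they agree whenever all steps of the latter are good.*

*Proof.* By Lemma 3.4, the finite-width execution of the reduced program has the transition (8) at every good step. Its law therefore agrees with $\mathbf P$ on the set of trajectories whose steps are all good.

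It remains to restore the redundant lines, which arise only in programs without scalars. The argument is that of rank stability in [Yan20]; see also [AMT26]. An infinite-width row has a strictly positive Lebesgue density, because every $\bar\sigma$ is positive. So (6), read as an identity between functions of the row, holds Lebesgue-almost everywhere.

Under $\mathbf P$, each $g_i$ is conditionally Gaussian with positive variance, by (7). Every row thus has a Lebesgue density, and satisfies this identity almost surely. Consequently, in the reduced finite-width execution, almost surely on the event that all steps are good, each redundant parent satisfies $h=H\bar\alpha$, and hence $Mh=G\bar\alpha$. By induction over the lines, the original and reduced programs, run with the same weights, agree on that event. ∎

## 4. Proof of main results

Fix $1\le k\le n$. In each non-input label $a$, we *tag* the indices $I=\{1,\dots,k\}$ and write $J=\{k+1,\dots,n_a\}$. Let $X$ be the collection of all tagged rows at the end of the program, and let $\nu$ be its infinite-width law. Put
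$$\varepsilon=n^{-1/2},\qquad\lambda=\sqrt{k/n},\qquad\Delta=\theta-\bar\theta.$$

At a given step, define $\xi_i=(g_i-m(x_i,\bar\theta))/\bar\sigma$ for $i\in I$. Under $\mathbf P$, given the past, $\xi$ has law $\mathcal N(\mu,\mathrm{Id}+B)$, where
$$\mu_i=\frac{m(x_i,\theta)-m(x_i,\bar\theta)}{\bar\sigma},\qquad
B=\frac{\sigma(\theta)^2}{\bar\sigma^2}(\mathrm{Id}-\Pi_{II})-\mathrm{Id}.\tag{9}$$
Put $\rho=|\mu|+|B|+\operatorname{tr}\Pi_{II}$. This is a function of the past.

Suppose that the step is good and $\rho\le1/2$. The matrix $(U^\top U)^{-1/2}U_I^\top U_I(U^\top U)^{-1/2}$ has trace $\operatorname{tr}\Pi_{II}\le1/2$, so
$$U_J^\top U_J\ge\tfrac12U^\top U\ge\tfrac c2n_a\mathrm{Id}.\tag{10}$$
The vector $y$ in (8) is standard Gaussian on $\ker U^\top$. Given $y_I$, its remaining part therefore has the law of
$$y_J=-U_J\kappa+(\mathrm{Id}-\Pi')z_J,\qquad\kappa=(U_J^\top U_J)^{-1}U_I^\top y_I,\tag{11}$$
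where $\Pi'$ projects onto the column span of $U_J$ and $z_J$ is fresh standard Gaussian noise. If the step is not good, or if $\rho>1/2$, set $\kappa=0$ and $\Pi'=0$ instead. In all cases,
$$\Pi'_{jj}\le\min\{1/4,\ 2|u_j|^2/(cn_a)\}.\tag{12}$$

**The decoupled law $\mathbf R$.** We define a second law on trajectories. At each step:

1. Draw a fresh standard Gaussian $\xi\in\mathbb R^k$, and set $g_i=m(x_i,\bar\theta)+\bar\sigma\xi_i$ for $i\in I$.
2. Set $y_i=(g_i-m(x_i,\theta))/\sigma(\theta)$ for $i\in I$, and draw $y_J$ by (11).
3. Set $g_j=m(x_j,\theta)+\sigma(\theta)y_j$ for $j\in J$.

This law has two properties that we will use.

- Under $\mathbf R$, the collection $X$ has law $\nu$. It generates the same $\sigma$-algebra $\mathcal T$ as the vectors $\xi$ of all the steps, and is independent of all the noises $z_J$.
- If $\rho\le1/2$, the conditional law of $g_J$ given the past and $g_I$ is the same under $\mathbf P$ and $\mathbf R$.

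### 4.1. A conditional law of large numbers and proof of Corollary 1.2

We treat the two laws together. Under $\mathbf R$, put $\eta=\sqrt k/n$. Under $\mathbf P$, and for this subsection only, take $I=\emptyset$, $J=\{1,\dots,n_a\}$, $\kappa=0$, $\Pi'=\Pi$, $\mathcal T$ trivial, and $\eta=1/n$. In both cases $\varepsilon^2\le\eta\le\varepsilon$. For a constant $\bar Y$, write
$$Y\approx\bar Y\quad\text{if}\quad Y-\bar Y=O(\varepsilon)\ \text{ and }\ \mathbb E[Y-\bar Y\mid\mathcal T]=O(\eta).$$
This relation is linear, and $Y=O(\eta)$ implies $Y\approx0$.

For a function $\psi$ of a row of label $a$, put $[\psi]_a=n_a^{-1}\sum_i\psi(x_i)$. Let $\bar{\mathbb E}\psi$ be its mean at infinite width.

**Proposition 4.1.** *Under $\mathbf P$ and under $\mathbf R$, after every step, each row is $O(1)$ and*
$$[\psi]_a\approx\bar{\mathbb E}\psi\tag{13}$$
*for every non-input label $a$ and every Borel, polynomially bounded $\psi$. Moreover, $\theta\approx\bar\theta$ at every step.*

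*Proof.* We argue by induction on the steps, for all $\psi$ at once; constants may depend on $\psi$. Before the first step the rows are empty and there is nothing to prove. Assume the claims about the rows just before a given step.

*The parameters.* Suppose that $\vartheta\approx\bar\vartheta$ and that $\Psi$ is admissible. Taylor's formula gives
$$[\Psi(\cdot,\vartheta)]_a=[\Psi(\cdot,\bar\vartheta)]_a+(\vartheta-\bar\vartheta)\cdot[\partial_\vartheta\Psi(\cdot,\bar\vartheta)]_a+O(\varepsilon^2).$$
By (13), replacing the last average by its limit costs another $O(\varepsilon^2)$. Hence
$$[\Psi(\cdot,\vartheta)]_a\approx\bar{\mathbb E}\Psi(\cdot,\bar\vartheta).\tag{14}$$
Apply this to the kernel variables in their order of definition, and then to the brackets in (1). We obtain $\theta\approx\bar\theta$.

*The shift $\kappa$.* We have
$$\sigma(\theta)U_I^\top y_I=\sum_{i\in I}u(x_i,\theta)\big(g_i-m(x_i,\theta)\big)=\bar\sigma\sum_{i\in I}u(x_i,\bar\theta)\xi_i+O(k\varepsilon).$$
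The last sum has i.i.d. centered terms, and $k\varepsilon\le\sqrt k$. By (4) and (10), $\kappa=O(\eta)$. In particular, each new entry $g_i$ is $O(1)$.

*The new averages.* Only the label $a$ of $g$ is affected. Given a Borel, polynomially bounded $\psi(x,g)$, put
$$\mathcal K(x,t,\tau)=\int\psi(x,t+\tau w)\,\gamma(dw),\qquad\Psi(x,\theta)=\mathcal K\big(x,m(x,\theta),\sigma(\theta)\big).$$
Differentiating the Gaussian density shows that $\mathcal K$ is smooth in $(t,\tau)$. Its derivatives are polynomially bounded in $(x,t)$, uniformly for $\tau$ in compact subsets of $(0,\infty)$. So $\Psi$ is admissible, and (14) gives
$$[\Psi(\cdot,\theta)]_a\approx\bar{\mathbb E}\Psi(\cdot,\bar\theta)=\bar{\mathbb E}\psi.$$

It remains to show that $[\psi]_a-[\Psi(\cdot,\theta)]_a\approx0$. Put $w=(\mathrm{Id}-\Pi')z_J$ and
$$F_j(t)=\psi\big(x_j,\ m(x_j,\theta)-\sigma(\theta)u_j\cdot\kappa+\sigma(\theta)t\big).$$
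The difference equals $E_1+E_2+E_3+E_4$, where
$$
\begin{aligned}
E_1&=\frac1{n_a}\sum_{i\in I}\big(\psi(x_i,g_i)-\Psi(x_i,\bar\theta)\big),&
E_2&=\frac1{n_a}\sum_{i\in I}\big(\Psi(x_i,\bar\theta)-\Psi(x_i,\theta)\big),\\
E_3&=\frac1{n_a}\sum_{j\in J}\big(F_j(w_j)-\gamma(F_j)\big),&
E_4&=\frac1{n_a}\sum_{j\in J}\big(\gamma(F_j)-\Psi(x_j,\theta)\big).
\end{aligned}
$$

The terms of $E_1$ are i.i.d. and centered, so $E_1=O(\eta)$ by (4).

By Taylor's formula, $E_2=-\Delta\cdot n_a^{-1}\sum_{i\in I}\partial_\theta\Psi(x_i,\bar\theta)+O(\varepsilon^2)$. The factor multiplying $\Delta$ is $O(1)$ and $\mathcal T$-measurable. Since $\Delta\approx0$, we get $E_2\approx0$.

For $E_3$, condition on $\mathcal T$ and the past. This fixes $F_j$ and $\Pi'$, and leaves $z_J$ standard Gaussian. We have $\|F_j\|_{L^p(\gamma)}=O(1)$, and $\Pi'_{jj}=O(1/n_a)$ by (12). The rank of $\Pi'$ is at most the number of lines. Lemma 3.1 shows that $E_3=O(n_a^{-1/2})$, with conditional mean $O(1/n_a)$. Hence $E_3\approx0$.

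Finally, each term of $E_4$ is an increment of $\mathcal K$ in its second argument, over a distance $\sigma(\theta)|u_j\cdot\kappa|=O(\eta)$. So $E_4=O(\eta)$, and the induction is complete. ∎

By Proposition 4.1, Markov's inequality and a union bound over the rows, a step fails to be good with $\mathbf P$-probability at most $C_qn^{-q}$, for every $q$. Combining this with Lemmas 3.5 and 3.6 and Hölder's inequality gives the following.

**Transfer estimate.** *The original finite-width execution and the regularized execution can be coupled so that, for every $q$, they differ with probability at most $C_qn^{-q}$, and corresponding entries and kernels differ by $O(n^{-q})$.*

Under $\mathbf P$, the relation (14) at the end of the program gives $\langle h,h'\rangle\approx\mathbb E\bar h_1\bar h_1'$ with $\eta=1/n$. Together with the transfer estimate, this proves Corollary 1.2. ∎

### 4.2. Proof of Theorem 1.1

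For $k>n$, part (i) is trivial, and (ii) follows from (iii) because $\sqrt{k/n}\le k/n$. So we keep $k\le n$. By the transfer estimate and gluing of couplings, it suffices to prove all three statements for the regularized execution. We may assume $p\ge2$.

**The likelihood ratio.** Under both $\mathbf P$ and $\mathbf R$, Proposition 4.1 gives $\Delta=O(\varepsilon)$. From (7) and (9), at every step,
$$\operatorname{tr}\Pi_{II}=O(\lambda^2),\qquad\rho=O(\lambda).$$
Index the steps by $t$. If $\rho_t\le1/2$, let $\Lambda_t$ be the log-density of $\mathcal N(\mu,\mathrm{Id}+B)$ with respect to $\gamma$, evaluated at $\xi$. Otherwise let $\Lambda_t=0$. Put
$$\Lambda=\sum_t\Lambda_t,\qquad A=\Big\{\max_t\rho_t\le\tfrac12,\ |\Lambda|\le1\Big\}.$$
By the construction of $\mathbf R$, we have $d\mathbf P=e^\Lambda d\mathbf R$ on $A$. Lemma 3.2, applied conditionally on the past, gives $\Lambda=O(\lambda)$ under both laws. By Markov's inequality,
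$$\mathbf P(A^c)+\mathbf R(A^c)\le C_q\lambda^q\qquad\text{for every }q.\tag{15}$$

**Its conditional mean.** We work under $\mathbf R$, where $\xi$ is standard Gaussian and independent of the past. On $\{\rho_t\le1/2\}$ we use Lemma 3.2. On the complement we use (5) and $\mathbf 1_{\{\rho_t>1/2\}}\le2\rho_t$. Together these give
$$\Lambda_t=\mathcal Q_{\mu,B}(\xi)+O(\lambda^2).$$
Next expand (9) in $\Delta$. Since $\sqrt k\,\varepsilon^2\le\lambda^2$ and $|\Pi_{II}|\le\operatorname{tr}\Pi_{II}$,
$$\mu=\frac1{\bar\sigma}\big(\Delta\cdot\partial_\theta m(x_i,\bar\theta)\big)_{i\in I}+O(\lambda^2),\qquad
B=\frac{2\,\Delta\cdot\nabla\sigma(\bar\theta)}{\bar\sigma}\,\mathrm{Id}+O(\lambda^2).$$
The errors are functions of the past, so (5) applies to them conditionally. We obtain
$$\Lambda_t=\Delta\cdot S+O(\lambda^2),\qquad
S=\frac1{\bar\sigma}\sum_{i\in I}\Big(\partial_\theta m(x_i,\bar\theta)\,\xi_i+\nabla\sigma(\bar\theta)(\xi_i^2-1)\Big).$$
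The vector $S$ is $\mathcal T$-measurable and is a sum of $k$ i.i.d. centered terms, so $S=O(\sqrt k)$. Proposition 4.1 gives $\mathbb E_{\mathbf R}[\Delta\mid\mathcal T]=O(\sqrt k/n)$. Summing over the steps,
$$\mathbb E_{\mathbf R}[\Lambda\mid\mathcal T]=O(k/n).\tag{16}$$

**Proof of (i).** Define $f$ by $f(X)=\mathbb E_{\mathbf R}[e^\Lambda\mathbf 1_A\mid\mathcal T]$. Then
$$\mathbf P(\{X\in E\}\cap A)=\int_Ef\,d\nu$$
for every Borel set $E$. Moreover, by (15),
$$|e^\Lambda\mathbf 1_A-1-\Lambda|\le\Lambda^2+(1+|\Lambda|)\mathbf 1_{A^c}=O(\lambda^2)$$
under $\mathbf R$. Together with (16), this yields
$$\|f-1\|_{L^p(\nu)}\le C\,k/n.\tag{17}$$
Therefore $\nu(E)-\mathbf P(X\in E)\le\|f-1\|_{L^1(\nu)}\le Ck/n$ for every $E$. Each $h_{[k]}$ is the same function of $X$ in both executions, so (i) follows.

**Proof of (iii).** Drive (8) and (2) by the same noises $z$, as in [AMT26]. Then
$$
\begin{aligned}
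g_i-\bar g_i={}&\big(m(x_i,\theta)-m(x_i,\bar\theta)\big)+\big(m(x_i,\bar\theta)-m(\bar x_i,\bar\theta)\big)\\
&+(\sigma(\theta)-\bar\sigma)z_i-\sigma(\theta)(\Pi z)_i.
\end{aligned}
$$
The first and third terms are $O(\varepsilon)$ because $\Delta=O(\varepsilon)$. So is the fourth, because $(\Pi z)_i$ is conditionally centered Gaussian with variance $\Pi_{ii}=O(1/n)$. Under (Lip), the function $m(\cdot,\bar\theta)$ is Lipschitz, so the second term is at most $C|x_i-\bar x_i|$ in absolute value. By induction, $x_i-\bar x_i=O(\varepsilon)$ for every row. This proves (iii).

**Proof of (ii).** In the coupling just constructed, $X-\bar X=O(\lambda)$ and $\bar X$ has law $\nu$. Let $X'=X$ on $A$, and $X'=\bar X$ on $A^c$. By (15),
$$\|X-X'\|_{L^p}\le\|X-\bar X\|_{L^{2p}}\,\mathbf P(A^c)^{1/(2p)}\le C\lambda^2.$$
The law of $X'$ is $(f+r)\nu$, where $r(\bar X)$ is the conditional probability of $A^c$ given $\bar X$. Since $0\le r\le1$, we have $\|r\|_{L^p(\nu)}\le\mathbf P(A^c)^{1/p}\le C\lambda^2$. With (17), this gives $\|f+r-1\|_{L^p(\nu)}\le C\lambda^2$.

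The recursion (2) expresses $\nu$ as the image of $\gamma$ under a map $\Phi$. This map acts row by row, so under (Lip) its Lipschitz constant does not depend on $k$. The measure $(f+r)\nu$ is the image of $((f+r)\circ\Phi)\gamma$ under $\Phi$. Lemma 3.3 now gives $\mathcal W_p(X',\bar X)\le C\lambda^2$, and hence
$$\mathcal W_p(X,\bar X)\le C\,k/n.$$
The Lipschitz variables are row-wise Lipschitz functions of $X$, so (ii) follows. ∎

### 4.3. Proof of Theorem 2.1

**Part (a).** Sections 3.3–4.2 allowed for scalar variables throughout, except when passing from the rows to the other variables at the end of each part. The G-vars are linear functions of the rows alone, so all the conclusions hold for them.

**Part (b).** We freeze the scalars, a device also used for qualitative limits (see [WBGMW26, Remark 3]). Replace each scalar by its limit, run the resulting program with the same weights, and denote its vectors by $h^\circ$. This program has Lipschitz nonlinearities and the same infinite-width vectors as the original. Theorem 1.1(iii) and Corollary 1.2 apply to it. In particular, its entries are $O(1)$.

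Write $|h|_*=\langle h,h\rangle^{1/2}$. We show by induction over the lines that $|h-h^\circ|_*=O(\varepsilon)$ and $s-\bar s=O(\varepsilon)$.

- For a nonlinearity, this follows from (3) and Hölder's inequality. For a scalar map, it follows from the Lipschitz property.
- For a kernel variable, Cauchy–Schwarz gives $\langle h,h'\rangle-\langle h^\circ,h'^\circ\rangle=O(\varepsilon)$. The difference $\langle h^\circ,h'^\circ\rangle-\bar s$ vanishes on an input label, and is $O(\varepsilon)$ on a hidden label by Corollary 1.2.
- For a matrix $W$ that is never transposed, apply the first part of Lemma 3.5 to the program that computes both executions and $W(h-h^\circ)$. It gives $|W(h-h^\circ)|_*\le O(1)\,|h-h^\circ|_*$.
- For a matrix that is transposed, the same inequality holds for $W$ and $W^\top$. Indeed, a Gaussian matrix with fixed aspect ratio and this normalization has operator norm $O(1)$.

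Gluing with the coupling of Theorem 1.1(iii) for the frozen program completes the proof. ∎

## 5. Optimality

A linear program with two lines already attains the rate. Let $g\in\mathbb R^n$ be standard Gaussian, obtained by applying an $n\times1$ matrix to the input $1$. Let $y=Wg$ with $W\in\mathbb R^{n\times n}$.

**Proposition 5.1.** *There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le k\le n$,*
$$d_{\rm TV}(y_{[k]},\bar y_{[k]})\ge c\,\frac kn,\qquad\mathcal W_1(y_{[k]},\bar y_{[k]})\ge c\,\frac kn.$$

*Proof.* The limit $\bar y_{[k]}$ is a standard Gaussian vector $Z$. The vector $y_{[k]}$ has the law of $\sqrt\tau Z$, where $\tau=|g|^2/n$ is independent of $Z$. We have $\mathbb E\tau=1$, $\operatorname{Var}\tau=2/n$ and $\mathbb E|\tau-1|^3\le Cn^{-3/2}$.

Put $\zeta=1/k+\mathrm i/\sqrt k$ and $F(x)=e^{-\zeta|x|^2/2}$. Then $1/k\le|\zeta|^2\le2/k$ and $|F|\le1$. Also $F$ is $1$-Lipschitz, since $|\zeta||x|e^{-|x|^2/(2k)}\le\sqrt{2/e}$. For $t\ge0$, let
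$$\varphi(t)=\mathbb EF(\sqrt tZ)=(1+\zeta t)^{-k/2}.$$
Since $|1+\zeta t|\ge1$, we have $|\varphi'''(t)|\le Ck^{3/2}$. Since $|1+\zeta|^2\le1+4/k$,
$$|\varphi''(1)|\ge\frac k4\Big(1+\frac4k\Big)^{-k/4-1}\ge\frac k{20e}.$$
Taylor's formula therefore gives
$$|\mathbb EF(y_{[k]})-\mathbb EF(\bar y_{[k]})|=|\mathbb E\varphi(\tau)-\varphi(1)|\ge\frac{k}{20e\,n}-C\Big(\frac kn\Big)^{3/2}.$$
The left side is at most $2d_{\rm TV}$ and at most $\mathcal W_1$. This proves the claim for $k\le c_0n$, with $c_0$ a small absolute constant. Both distances are nondecreasing in $k$, so the remaining range follows from the case $k=\lfloor c_0n\rfloor$. ∎
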